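# A Short Proof of Zeroth-Order Convergence under Effective Dimension via Brownian Embedding

Claude

*Autonomous unpublished manuscript*

## Abstract

Zeroth-order methods can tune the soft prompts of a language model from loss values alone. Zhan et al. (2024) explain their speed by a theorem in which the ambient dimension is replaced by an effective dimension, defined through the trace of the Hessian. The difficulty in proving this theorem is that the Hessian in the Taylor remainder depends on the random step. This paper gives a short proof that avoids the difficulty. We show that one zeroth-order step has the same law as a gradient step of random length followed by a stopped Brownian motion. Smoothness controls the first part, and Itô's formula controls the second through the Hessian trace. This gives the stated learning rate and contraction factor exactly, for every number of sampled directions and without convexity. It also closes a gap in the original proof.

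## 1 Introduction

When a language model is available only through an inference interface, the gradient of the loss with respect to a prompt must be estimated from function values. The classical analysis of random finite differences predicts a slowdown proportional to the dimension $d$ (Nesterov and Spokoiny, 2017). Zhan et al. (2024) observe much faster convergence in prompt tuning and attribute it to a small value of

$$D_e=\frac{1}{L}\sup_{x\in\mathbb R^d}\operatorname{tr}\nabla^2f(x),\tag{1}$$

where $f$ is the loss and $L$ is the Lipschitz constant of its gradient. Their main theorem states that, under the Polyak–Łojasiewicz (PL) inequality, an estimator with $n$ directions multiplies the iteration bound of gradient descent by only $1+(D_e+1)/n$.

Their proof computes a Gaussian fourth-moment tensor, expands $f$ with an integral remainder, and diagonalizes the Hessian in that remainder. In their Eq. (19), the expectation is moved past the eigenvalues and eigenvectors of $\nabla^2f(kx_{t+1}+(1-k)x_t)$. These depend on the sampled directions through $x_{t+1}$, so the step is not justified for a general $f$. Akiyama (2026) handles this dependence using rotational symmetrization, the Gaussian Poincaré inequality and an integrated Bochner identity. That result concerns one direction, needs a bound on the sum of the *absolute* eigenvalues, and gives a smaller learning rate.

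We use the fact that the Hessian trace is the Laplacian, which governs the growth of the expected loss along a Brownian path. It therefore suffices to reach the next iterate along such a path. The contributions are the following.

- **An embedding.** The Gaussian gradient estimator is, in law, a rescaled Brownian motion started on the gradient line and stopped at a time of mean $n$.
- **A short, complete proof.** The embedding reduces the descent lemma to two inequalities. No moment tensor, eigendecomposition or Gaussian functional inequality is needed. The whole proof is in Appendix A.1.

## 2 Problem Formulation

### 2.1 Prompt Tuning

A soft prompt is a vector $x\in\mathbb R^d$, and tuning it means minimizing the training loss $f(x)$. As in Zhan et al. (2024), $f$ is twice differentiable, attains its minimum $f^*$, and satisfies

$$\|\nabla f(x)-\nabla f(y)\|\le L\|x-y\|\qquad\text{for all }x,y\in\mathbb R^d.\tag{2}$$

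Integrating (2) along a segment gives

$$|f(x+v)-f(x)-\langle\nabla f(x),v\rangle|\le \tfrac L2\|v\|^2.\tag{3}$$

### 2.2 Zeroth-Order Optimization Methods

**Definition 2.1 (Randomized Gradient Estimation).** For independent $z_1,\dots,z_n\sim\mathcal N(0,I_d)$ and $\rho>0$, let

$$\hat\nabla_\rho f(x)=\frac1n\sum_{i=1}^n\frac{f(x+\rho z_i)-f(x-\rho z_i)}{2\rho}\,z_i .$$

Its limit as $\rho\to0$ is

$$\hat\nabla f(x)=\frac1nW\nabla f(x),\qquad W=\sum_{i=1}^nz_iz_i^\top.\tag{4}$$

Zeroth-order gradient descent (ZO-GD) is the iteration $x_{t+1}=x_t-\gamma\hat\nabla f(x_t)$, with fresh directions at each step.

**Remark 2.2.** This is the iteration that Zhan et al. analyze. Their Eq. (11) uses the estimator (4), and their Theorem A.3 restates the main theorem for ZO-GD. Their implemented algorithm uses minibatches and a fixed $\rho>0$. Section 3.3 shows that the exact bound is false with either change, and Proposition 3.4 gives the correction for $\rho>0$.

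## 3 Discussion

### 3.1 Effective Dimension

**Definition 3.1 (Effective Dimension; Zhan et al., 2024).** The effective dimension of $f$ is the number $D_e$ in (1).

We use only two consequences of this definition:

$$\Delta f=\operatorname{tr}\nabla^2f\le LD_e\ \text{ on }\mathbb R^d,\qquad D_e\ge0.\tag{5}$$

The second holds because the Hessian is positive semidefinite at a minimizer. The trace is signed, so positive and negative eigenvalues may cancel. The eigenvectors may vary from point to point.

### 3.2 Convergence Order Determined by Effective Dimension

**Definition 3.2 (PL Inequality; Polyak, 1963).** The function $f$ satisfies the PL inequality with constant $\mu>0$ if $\frac12\|\nabla f(x)\|^2\ge\mu(f(x)-f^*)$ for every $x$.

**Theorem 3.3 (Convergence; Theorems 4.3 and A.3 of Zhan et al., 2024).** *Suppose that $f$ satisfies the PL inequality with $\mu<L$. With $\gamma=\frac{n}{(D_e+n+1)L}$, the iterates of ZO-GD satisfy*

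$$\mathbb E f(x_t)-f^*\le\Big(1-\frac{n}{D_e+n+1}\,\frac{\mu}{L}\Big)^t\big(f(x_0)-f^*\big).\tag{6}$$

*In particular, expected error $\epsilon$ is reached in $O\big((1+\frac{D_e+1}{n})\frac L\mu\log\frac1\epsilon\big)$ iterations.*

The proof is in Appendix A.1. It also explains the constant $D_e+n+1$. The initial gradient step has a gamma-distributed length with second moment $n(n+1)$, which accounts for $n+1$. The Brownian motion runs for mean time $n$, which accounts for $D_e$.

The same rate holds with a positive perturbation scale, up to an error that vanishes with $\rho$.

**Proposition 3.4 (Positive Perturbation Scale).** *In Theorem 3.3, replace $\hat\nabla f$ by $\hat\nabla_\rho f$. Then $\delta_t=\mathbb Ef(x_t)-f^*$ satisfies*

$$\sqrt{\delta_t}\le(1-\gamma\mu)^{t/2}\sqrt{\delta_0}+\frac{\rho\,(L(d+2))^{3/2}}{\sqrt2\,\mu}.$$

This supplement is proved in Appendix A.2 and is not used for the theorem.

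### 3.3 Verification of the Convergence Order

Three examples check the constant and the scope of the statement.

**The constant is sharp.** Let $f(x)=\frac L2\|x\|^2$, so that $D_e=d$. We have $\mathbb EW=nI$ and $\mathbb E\|Wx\|^2=n(d+n+1)\|x\|^2$. The stated learning rate therefore gives

$$\mathbb Ef(x_t)=\Big(1-\frac{n}{d+n+1}\Big)^tf(x_0).$$

Every $\mu\in(0,L)$ is a PL constant, and (6) tends to this equality as $\mu\uparrow L$.

**The limit $\rho\to0$ is necessary.** Let $d=1$ and $f(x)=x^2+x-\sin x$. Then $1\le f''\le3$, and $0$ is the unique minimizer. For $x_0=0$, the right side of (6) is zero. However,

$$\hat\nabla_\rho f(0)=\frac1{n\rho}\sum_i(\rho z_i-\sin\rho z_i)z_i>0$$

almost surely. A step with this estimator thus gives $\mathbb Ef(x_1)>f^*$.

**The full loss is necessary.** Take the two sample losses $\frac12(x\pm1)^2$, batches of size one, and $x_0=0$. The first step almost surely leaves the unique minimizer of their average, while the right side of (6) is again zero.

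## 4 Related Work

Several analyses replace the dimension by a measure of curvature. Yue et al. (2023) obtain trace-dependent rates for the Gaussian method on convex quadratics. Malladi et al. (2023) and Zhang et al. (2024) treat general losses whose Hessians are dominated, locally or globally, by a single matrix of small trace. This assumption makes the quadratic form in the Taylor bound independent of the sampled directions, so a moment calculation suffices. That calculation does not prove Theorem 3.3, because the pointwise trace can stay bounded while every global dominating matrix has trace of order $d$ (Akiyama, 2026, Propositions 5.1 and 5.2).

The closest result under a pointwise condition is that of Akiyama (2026, Theorem 4.3). For $n=1$ and $H=\sup_x\sum_i|\lambda_i(\nabla^2f(x))|$, it gives the factor $1-\gamma\mu$ for $\gamma\le1/(100H)$. It also covers noisy values and positive $\rho$ with dimension-free error terms, which we do not obtain. For comparison, the least Lipschitz constant satisfies $L\le H$, and $LD_e\le H$. The learning rate in Theorem 3.3 is then at least $1/(3H)$. Peng et al. (2026) use a dominating matrix for the Gaussian two-point method, and a pointwise bound on the sum of positive eigenvalues for a different, three-point method. We know of no earlier complete proof of (6) under the signed trace bound (5).

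The probabilistic ingredients have earlier sources. Representing a law by a stopped Brownian motion is Skorokhod's embedding idea, and its link to superharmonic comparison is classical (Rost, 1971). Jackson et al. (2009) showed that a random starting point can make the hitting time of a line gamma distributed. The law of $\tau$ in Lemma A.1 is a case of Jaimungal et al. (2009, Section 4, Example 1), and we reprove it by the same Laplace transform identity. What we add is the observation that, with the orthogonal coordinates included, this stopping time produces exactly the Gaussian gradient estimator. The last step, from descent to linear convergence, is the standard argument of Polyak (1963).

## 5 Conclusion

A Gaussian zeroth-order step is, in law, a gradient step followed by a stopped Brownian motion. The effective dimension enters only as the bound on the Laplacian in Itô's formula. This yields the convergence theorem of Zhan et al. with its exact constants.

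## Limitations

The proof relies on Gaussian directions and on two textbook facts about continuous-time processes. Like the original theorem, it uses the trace bound on all of $\mathbb R^d$ and does not address clipping or momentum. In Proposition 3.4, the choice of $\rho$ needed for a given accuracy depends on $d$.

## A Appendix

### A.1 Proof of the Theorem

We use two standard facts (Karatzas and Shreve, 1991, Chapters 1 and 3).

- **Optional stopping.** If a continuous martingale $M$ is uniformly bounded up to an almost surely finite stopping time $\tau$, then $\mathbb EM_\tau=\mathbb EM_0$.
- **Itô's formula, in expectation.** Let $Y$ be a Brownian motion in $\mathbb R^d$ with $\mathbb E\|Y_0\|^2<\infty$, let $F\in C^2$ have a Lipschitz gradient, and let $\sigma$ be a bounded stopping time. Then $\mathbb EF(Y_\sigma)=\mathbb EF(Y_0)+\frac12\mathbb E\int_0^\sigma\Delta F(Y_s)\,ds$. The stochastic integral has mean zero because $\nabla F$ grows at most linearly.

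Let $G$ be a sum of $n$ independent exponential variables of mean one. Then

$$\mathbb EG=n,\qquad \mathbb EG^2=n(n+1),\qquad \mathbb Ee^{-\theta G}=(1+\theta)^{-n}\quad(\theta\ge0).$$

**Lemma A.1 (Embedding).** *Let $u$ be a unit vector, and let $B$ be a standard Brownian motion in $\mathbb R^d$ independent of $G$. Put*

$$Y_s=Gu+B_s,\qquad \tau=\inf\{s\ge0:\langle Y_s,u\rangle=s\}.$$

*Then $\mathbb E\tau=n$, and $Y_\tau$ has the same law as $Wu$.*

*Proof.* The process $X_s=\langle Y_s,u\rangle$ is a real Brownian motion started at $G>0$. Since $X_s/s\to0$, the time $\tau$ is almost surely finite, and $X_s\ge s$ on $[0,\tau]$. For $\theta\ge0$, the martingale $e^{-\theta X_s-\theta^2s/2}$ therefore stays in $[0,1]$ up to time $\tau$. Put $\lambda=\theta+\theta^2/2$. Optional stopping and $X_\tau=\tau$ give

$$\mathbb Ee^{-\lambda\tau}=\mathbb Ee^{-\theta G}=(1+\theta)^{-n}=(1+2\lambda)^{-n/2}.$$

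This is the Laplace transform of $\chi^2_n$. Hence $\tau\sim\chi_n^2$ and $\mathbb E\tau=n$.

Let $P=I-uu^\top$, $a_i=\langle z_i,u\rangle$ and $Q=\sum_ia_i^2\sim\chi_n^2$. Then

$$Y_\tau=\tau u+PB_\tau,\qquad Wu=Qu+\sum_ia_iPz_i .$$

The process $PB$ is independent of $X$, and hence of $\tau$. Given $\tau$, the first vector thus has law $\mathcal N(\tau u,\tau P)$. The vectors $Pz_i$ are independent of $(a_1,\dots,a_n)$. Given these numbers, the second vector thus has law $\mathcal N(Qu,QP)$. Since $\tau$ and $Q$ have the same law, so do the two vectors. ∎

**Lemma A.2 (Descent Lemma).** *For every $x\in\mathbb R^d$ and $\gamma>0$,*

$$\mathbb Ef\big(x-\gamma\hat\nabla f(x)\big)\le f(x)-\gamma\Big(1-\frac{\gamma L(D_e+n+1)}{2n}\Big)\|\nabla f(x)\|^2.$$

*Proof.* Write $g=\nabla f(x)$. The claim is trivial if $g=0$. Otherwise set $u=-g/\|g\|$ and $r=\gamma\|g\|/n$, so that the new point is $x+rWu$.

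Assume first that $f\in C^2$. For $m>0$, Itô's formula gives

$$\mathbb Ef(x+rY_{\tau\wedge m})=\mathbb Ef(x+rGu)+\frac{r^2}{2}\,\mathbb E\int_0^{\tau\wedge m}\Delta f(x+rY_s)\,ds .$$

By (5), the last expectation is at most $LD_e\,\mathbb E\tau=nLD_e$. Let $m\to\infty$. Since $f\ge f^*$, Fatou's lemma and Lemma A.1 give

$$\mathbb Ef(x+rWu)\le\mathbb Ef(x+rGu)+\frac{Lr^2}{2}\,nD_e.\tag{7}$$

If the Hessian is not continuous, run this argument with the same $r$ and $u$ for $f_\eta(y)=\mathbb Ef(y+\eta z)$, where $z\sim\mathcal N(0,I_d)$. This smooth function inherits (2), (5) and the lower bound $f^*$ by averaging. By (3), $|f_\eta-f|\le Ld\eta^2/2$, so (7) follows as $\eta\to0$.

Next, (3) and the two moments of $G$ give

$$\mathbb Ef(x+rGu)\le f(x)-nr\|g\|+\frac{Lr^2}{2}\,n(n+1).\tag{8}$$

Combine (7) and (8), and substitute $r=\gamma\|g\|/n$. ∎

**Proof of Theorem 3.3.** For $\gamma=\frac{n}{(D_e+n+1)L}$, Lemma A.2 and the PL inequality give

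$$\mathbb E[f(x_{t+1})\mid x_t]-f^*\le f(x_t)-f^*-\frac\gamma2\|\nabla f(x_t)\|^2\le(1-\gamma\mu)\big(f(x_t)-f^*\big).$$

Since $0<\gamma\mu<1$, taking expectations and iterating proves (6). As $1-\gamma\mu\le e^{-\gamma\mu}$, the expected error is at most $\epsilon$ once

$$t\ge\Big(1+\frac{D_e+1}{n}\Big)\frac L\mu\,\log\frac{f(x_0)-f^*}{\epsilon}.\qquad∎$$

### A.2 Proof of Proposition 3.4

By (3), each central difference quotient differs from $\langle\nabla f(x),z_i\rangle$ by at most $\frac{L\rho}2\|z_i\|^2$. Also $\mathbb E\|z_i\|^6=d(d+2)(d+4)\le(d+2)^3$. Hence, for every $x$,

$$\big(\mathbb E\|\hat\nabla_\rho f(x)-\hat\nabla f(x)\|^2\big)^{1/2}\le\frac{L\rho}{2}(d+2)^{3/2}.$$

Taking $v=-\nabla f(x)/L$ in (3) gives $\|\nabla f\|^2\le2L(f-f^*)$. For each $\eta>0$, the gradient of $\sqrt{f-f^*+\eta}$ therefore has norm at most $\sqrt{L/2}$. Letting $\eta\to0$ shows that $\sqrt{f-f^*}$ is $\sqrt{L/2}$-Lipschitz.

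Compare $x_{t+1}$ with $x_t-\gamma\hat\nabla f(x_t)$, using the same directions. Minkowski's inequality and the one-step bound in the proof of Theorem 3.3 give

$$\sqrt{\delta_{t+1}}\le\sqrt{1-\gamma\mu}\,\sqrt{\delta_t}+\frac{\gamma\rho\,(L(d+2))^{3/2}}{2\sqrt2}.$$

Iterating, and summing the geometric series with $1-\sqrt{1-\gamma\mu}\ge\gamma\mu/2$, proves the claim. ∎
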